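# The Price of a Leaderboard: Rank-Based Rewards between a Principal and Finitely Many Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Principal who pays $N$ identical agents by rank alone, in the energy-savings model of Alasseur, Bayraktar, Dumitrescu and Jacquet. With a continuum of agents, paying on ranks is as profitable as paying on metered consumption. We ask what is lost when $N$ is large but finite, and find that the answer depends on what the agents see. If all meters are public, then under every monotone prize schedule and in every closed-loop Nash equilibrium the total loss is at least $(\frac12-o(1))\ln\ln N$ times the bonus that compensates one agent. Normal-scores prizes attain this bound in every exact equilibrium, provided the targeted saving is below a universal multiple of the standard deviation of consumption. For an arbitrary target they attain it in an approximate equilibrium with total regret $o(\ln\ln N)$, and we determine the whole asymptotic trade-off between loss and regret. If each agent sees only his own meter, the same prizes admit, for any target, an exact equilibrium with total loss $O(1/\ln N)$.

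## 1. Introduction

### 1.1. Motivation and contributions

An electricity retailer who must deliver energy savings can make similar households compete for a bonus. Alasseur, Bayraktar, Dumitrescu and Jacquet [1] compute the best such bonus for a continuum of identical consumers. It is an affine function of the Gaussian quantile of the rank, and it induces an effort which is constant in time and unaffected by luck. They also prove an invariance property: at the equilibrium, a reward based on rank alone does as well as one based on consumption.

Actual comparison groups are finite. A bonus linear in consumption remains efficient in a group of any size, but a rank now carries the luck of the other participants. If a leaderboard displays everyone's meter, consumers will adjust their effort to that luck, which is wasteful because effort has a convex cost. This suggests the following question.

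*How much does the best rank-based reward lose in a group of $N$ consumers, and how much of that loss is due to the leaderboard?*

Let $B^\circ$ be the bonus which exactly compensates one consumer for the optimal saving, and let $\theta$ be that saving divided by the standard deviation of consumption. Losses below are totals over the group, and $N\to\infty$ with $\theta$ fixed. Our contributions are as follows.

- **A lower bound for all monotone prizes.** With a leaderboard, every Nash equilibrium loses at least $(\frac12-o(1))B^\circ\ln\ln N$, whatever the value of $\theta$. This is one end of a trade-off between the retailer's loss and the consumers' gains from deviating, which we determine to leading order for every $\theta$ (Theorem 2.3).
- **Attainment in exact equilibrium.** Symmetric closed-loop equilibria always exist (Proposition 2.2). For $\theta$ below a universal constant, we find the leading correction to the mean-field effort in every equilibrium under normal-scores prizes (Theorem 2.4). In this range the optimal loss is asymptotic to $\frac12B^\circ\ln\ln N$ (Corollary 2.6). For larger $\theta$, we prove attainment by a single ranking only in approximate equilibrium.
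- **The role of information.** Without a leaderboard, and for every $\theta$, the same prizes admit an exact equilibrium whose total loss tends to zero (Theorem 4.1).

### 1.2. Related literature

In a static model with risk-neutral agents, Lazear and Rosen [16] show that a tournament can be efficient. Green and Stokey [13] compare large tournaments with individual contracts. Interim feedback is studied for two players and two periods by Aoyagi [3] and Ederer [11]. The mechanism at work here, namely that feedback makes effort random and hence more expensive, comes from that literature. We compute its size in a large group when the prizes are optimized.

The mean-field ranking game is due to Bayraktar and Zhang [4, 5]. For a fixed bounded reward which is Hölder in the rank, [4] constructs approximate $N$-player equilibria with an error bound per player of order $N^{-1/2}$ at best. The effect studied here has size $\ln\ln N/N$ per player. The closest work on finite-population design is by Nutz and Zhang. They solve the Principal's problem in a Poisson race and prove its convergence [18], and they show that mean-field designs can behave badly in finite stopping contests [19]. The general convergence theorems for closed-loop equilibria in [9, 15] require smooth monotone data or give no rate. Our payoffs are discontinuous and, in the lower bound, may depend on $N$ in any way.

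The order $\ln\ln N$ is familiar in statistics. It governs the deficiency of the normal-scores test [2] and the quadratic Wasserstein distance of a Gaussian sample to its law [7, 8]. We use the sharp constant of Berthet and Fort [7]. The Hermite expansion of the underlying statistic goes back to de Wet and Venter [10]. Our existence proof follows the method of interior continuity estimates used by Bensoussan and Frehse [6] and by Xing and Žitković [20].

Section 2 presents the model and the main results, and Section 3 reads them in the setting of energy savings. Section 4 treats private meters and repeated rankings.

*The longer proofs are deferred to the Appendix.*

## 2. Model

### 2.1. Notation and assumptions

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, $\bar\Phi=1-\Phi$, and $L_N=\ln\ln N$. For a random vector $U$ and a process $\alpha$ in $\mathbb R^N$, we set $\|U\|^2=\mathbb E|U|^2$ and $\|\alpha\|^2=\mathbb E\int_0^1|\alpha_t|^2dt$, where $|\cdot|$ is the Euclidean norm. The participants are those of [1], with a single cluster of size $N$.

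⋄ **Consumers.** The forecast $x_i(t)$ of the consumption of agent $i$ over $[0,T]$ starts at $x^{\rm nom}$. It has volatility $\sigma$ and a drift $e_i(t)$ chosen by the agent, and the noises are independent. The agent pays $p\,x_i(T)+c\int_0^Te_i^2dt$ and receives a bonus. Without a bonus, his mean consumption is $x^{\rm pi}=x^{\rm nom}-pT/(2c)$ and his utility is $V^{\rm pi}=-px^{\rm nom}+p^2T/(4c)$.

⋄ **Retailer.** She fixes $N$ prizes and awards larger ones to lower consumptions. Her profit $\Pi$ is $N(pm-\kappa(m))$ minus the sum of the prizes, where $m=\frac1N\sum_i\mathbb E\,x_i(T)$. Each consumer must obtain an expected utility of at least a given level $V^{\rm res}$.

⋄ **Regulator.** His penalty is included in the cost function $\kappa$.

**Assumption 2.1.** The function $\kappa$ is increasing and convex, $\kappa'$ is locally Lipschitz, and $\kappa'(0)<p<\kappa'(x^{\rm pi})$.

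Let $m^*<x^{\rm pi}$ be the solution of $m^*=x^{\rm nom}-T\kappa'(m^*)/(2c)$, and put
$$e^*=\frac{m^*-x^{\rm nom}}T,\qquad \theta=\frac{x^{\rm pi}-m^*}{\sigma\sqrt T},\qquad B^\circ=\frac cT(x^{\rm pi}-m^*)^2=c\sigma^2\theta^2 .$$
We measure prizes in units of $2c\sigma^2$. For $t\in[0,1]$, the saving in excess of the target and its drift are
$$X^i_t=\frac{x^{\rm nom}+e^*Tt-x_i(Tt)}{\sigma\sqrt T},\qquad \alpha^i_t=\frac{\sqrt T}{\sigma}\big(e^*-e_i(Tt)\big).$$

### 2.2. The game between agents

**Utility function.** We use the weak formulation. Let $X$ be the coordinate process on $C([0,1],\mathbb R^N)$, with Wiener measure $P$ and augmented filtration $(\mathcal F_t)$. A *strategy* of agent $i$ is a progressively measurable process $\alpha^i$ such that $\int\alpha^idX^i$ is a BMO martingale under $P$. Thus every agent observes all the meters, which is what we mean by a leaderboard.

A profile $\alpha$ defines the probability $Q=\mathcal E(\int\alpha\cdot dX)_1\,P$, under which
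$$X=W+A,\qquad A_t=\int_0^t\alpha_s\,ds,$$
with $W$ a Brownian motion. Expectations are taken under $Q$ unless indicated otherwise.

Let $R_i=k$ when $X^i_1$ is the $k$-th smallest coordinate, so that the best saver has rank $N$. Ties have probability zero. Given prizes $b_1\le\dots\le b_N$, completing the square shows that agent $i$ has utility $V^{\rm pi}+2c\sigma^2J_i$, where
$$J_i(\alpha)=\mathbb E\Big[b_{R_i}-\frac12\int_0^1(\theta+\alpha^i_t)^2dt\Big].$$
The *total loss* and the *total regret* are
$$\mathcal L=\tfrac12\|\alpha\|^2,\qquad \mathcal R=\sum_{i=1}^N\Big(\sup_{\gamma}J_i(\gamma,\alpha^{-i})-J_i(\alpha)\Big).$$
The loss equals the relative entropy $H(Q|P)$. A Nash equilibrium is a profile with $\mathcal R=0$.

**Previous results.** For a continuum of agents, it is shown in [1] that the optimal bonus is $\theta\Phi^{-1}(r)$ up to a constant, in our units and orientation, and that it induces $\alpha\equiv0$. Averaging it over the $N$ rank intervals gives the *normal-scores prizes*
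$$b_k=\theta z_k,\qquad z_k=N\int_{(k-1)/N}^{k/N}\Phi^{-1}(r)\,dr .$$

**New results.** We first record that the finite game has a solution.

**Proposition 2.2 (Existence).** *For every $N$, $\theta$ and $b$, there is a symmetric Nash equilibrium.*

The next theorem applies to all profiles, whether or not they are equilibria.

**Theorem 2.3 (Trade-off between loss and regret).** *Let $\theta>0$.*

*(i) For every sequence of nondecreasing prize vectors and every sequence of profiles,*
$$\sqrt{\mathcal L}+\sqrt{\mathcal R}\ \ge\ \Big(\frac\theta2-o(1)\Big)\sqrt{L_N}.$$

*(ii) Let $s\in[0,1]$. Under normal-scores prizes, there are symmetric profiles with $\|A_1\|=O(1)$ and*
$$\mathcal L=\Big(\frac{s^2\theta^2}4+o(1)\Big)L_N,\qquad \mathcal R=\Big(\frac{(1-s)^2\theta^2}4+o(1)\Big)L_N .$$

In particular, under any monotone prizes the mean-field strategy $\alpha\equiv0$ leaves a total regret of at least $(\theta^2/4-o(1))L_N$.

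To describe exact equilibria, we use the space-time Hermite polynomials $h_n(t,x)=\mathbb E(x+\mathrm i\sqrt t\,\zeta)^n/\sqrt{n!}$, where $\zeta$ is standard normal. Set $n_*=\lfloor\ln N/L_N^2\rfloor$ and
$$H^i_n(t)=h_n(t,W^i_t),\qquad G_n(t)=\frac1{\sqrt N}\sum_{j=1}^NH^j_n(t),$$
$$\beta^i_t=-\frac1{\sqrt N}\sum_{n=1}^{n_*}\sqrt{\frac n{n+1}}\;G_{n+1}(t)\,H^i_{n-1}(t).\tag{2.1}$$

**Theorem 2.4 (Exact equilibria).** *There is a universal constant $\theta_0>0$ such that the following holds for $0<\theta\le\theta_0$. Under normal-scores prizes, uniformly over all Nash equilibria,*
$$\|\alpha-\theta\beta\|^2=o(L_N),\qquad \|A_1\|^2=o(L_N),\qquad \mathcal L=\Big(\frac{\theta^2}4+o(1)\Big)L_N .$$

The constant can be understood as follows. The gap between an agent's normal score and his actual saving is approximately a sum of terms $-G_{n+1}H^i_n/\sqrt{N(n+1)}$. Summed over the agents, the $n$-th term has variance $1/(n+1)$, and the expansion is valid for roughly $\ln N$ terms. The total variance is therefore about $\ln\ln N$. Effort responds only to the part driven by the agent's own noise, whose share in the $n$-th term is $n/(2n+1)\to\frac12$.

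### 2.3. The Principal's problem

The optimal mean-field profit per agent found in [1] can be written $\pi^*=-\kappa(m^*)-cT(e^*)^2-V^{\rm res}$.

**Proposition 2.5 (Profit gap).** *If all participation constraints hold, then*
$$N\pi^*-\Pi\ \ge\ 2c\sigma^2\mathcal L+N\big[\kappa(m)-\kappa(m^*)-\kappa'(m^*)(m-m^*)\big],$$
*with equality when they all bind. The last term is nonnegative, and it is $O(\|A_1\|^2)$ as long as $\|A_1\|^2\le N$.*

*Proof.* The profit and the utilities add up to $-N\kappa(m)-c\sum_i\mathbb E\int_0^Te_i^2dt$. Expand $e_i^2$ around $e^*$, and use $2ce^*=-\kappa'(m^*)$ and $\sum_i\mathbb E\int_0^T(e_i-e^*)dt=N(m-m^*)$. The last assertion follows from Assumption 2.1 and $N(m-m^*)^2\le\sigma^2T\|A_1\|^2$. ∎

The consumption-based bonus $\theta X^i_1+\text{const}$ makes $\alpha^i\equiv0$ a dominant strategy, so it earns $N\pi^*$ for every $N$. Let $\Pi_N^*$ be the supremum of $\Pi$ over nondecreasing prizes and Nash equilibria satisfying the participation constraints.

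**Corollary 2.6 (The price of a leaderboard).** *For every $\theta>0$, we have $N\pi^*-\Pi^*_N\ge(\frac12-o(1))B^\circ\ln\ln N$. If $\theta\le\theta_0$, then*
$$N\pi^*-\Pi_N^*\ \sim\ \tfrac12\,B^\circ\ln\ln N .$$
*For every $\theta>0$, this is also the smallest asymptotic gap among sequences of profiles that satisfy participation and have $\mathcal R=o(L_N)$.*

*Proof.* The lower bounds follow from Theorem 2.3(i) and Proposition 2.5. For the upper bounds, use Proposition 2.2 and Theorem 2.4, or Theorem 2.3(ii) with $s=1$. These profiles are symmetric, so adding one constant to all the prizes makes every participation constraint bind. ∎

## 3. Application to Energy Savings

The leading term in Corollary 2.6 does not involve the volatility. Noisier consumption calls for more widely spread prizes, but at leading order the waste is unchanged.

The loss also grows very slowly. For the first sub-population calibrated in [1], $c=24$, $\sigma=0.57$, $T=3$, and the saving is about $1.2$ MWh. Hence $B^\circ\approx12$ euros. The factor $\frac12\ln\ln N$ is about $0.8$ for a hundred households and $1.4$ for thirty-three million. These figures describe the leading term only, since we do not bound the remainder for a given $N$.

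This calibration has $\theta\approx1.2$. It is covered by Theorems 2.3 and 4.1, but not by the small constant $\theta_0$ produced by the proof of Theorem 2.4.

## 4. Extensions

**Private meters.** Suppose that there is no leaderboard, so that the strategies and deviations of agent $i$ must be adapted to $X^i$ alone.

**Theorem 4.1 (No leaderboard).** *Let $\theta>0$. Under normal-scores prizes, the game with private meters has a symmetric Nash equilibrium with $\mathcal L=O(1/\ln N)$. When the prizes are shifted so that participation binds, $N\pi^*-\Pi=O(1/\ln N)$.*

The divergent loss in Corollary 2.6 is therefore entirely due to the information given to the consumers.

**Several rankings.** For any $\theta$, the retailer may split $[0,T]$ into a fixed number $n\ge\theta^2/\theta_0^2$ of equal periods and rank the increments over each period separately. Each period is a copy of our game with parameter $\theta/\sqrt n$. Let the agents play in each period a symmetric equilibrium that depends only on the increments of that period. Continuation values are then constants, so this is an exact equilibrium of the whole game. By Theorem 2.4, its loss under normal-scores prizes is again $(\theta^2/4+o(1))L_N$. We do not claim a lower bound for this larger class of contracts.

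## 5. Conclusion

The equivalence between rank-based and consumption-based rewards survives in a large finite group, up to a vanishing total loss, when meters are private. When they are public, the total loss diverges under every monotone prize schedule, at least as fast as $\frac12B^\circ\ln\ln N$. The discretized mean-field bonus achieves this rate, in exact equilibrium for small targets and in approximate equilibrium for all targets. Whether exact equilibria of a single ranking achieve it for large targets is left open.

## Appendix A. Proofs

From now on $p$ denotes a Lebesgue exponent, and $N$ is large in all asymptotic statements. Constants $C$ may depend on $\theta$, except in the proof of Theorem 2.4.

We use the following facts from [14]. If $M$ is a continuous BMO martingale, then $\langle M\rangle_1$ has a finite exponential moment, and $\mathcal E(M)$ is a martingale satisfying a reverse Hölder inequality for some $p>1$. The associated Girsanov transformation preserves BMO. All the constants involved depend only on the BMO norm of $M$.

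### A.1. Best responses

**Lemma A.1.** *Fix prizes and a profile $\alpha$. For each $i$ there are a strategy $\hat\alpha^i$, a process $V^i$ with values in $[b_1,b_N]$, and a BMO stochastic integral $O^i$ against $(W^j)_{j\ne i}$, such that $V^i_1=b_{R_i}$ and*
$$dV^i=\tfrac12\big[(\theta+\alpha^i)^2-(\alpha^i-\hat\alpha^i)^2\big]dt+(\theta+\hat\alpha^i)\,dW^i+dO^i.\tag{A.1}$$
*Moreover, $\mathcal R=\frac12\|\alpha-\hat\alpha\|^2$.*

*Proof.* Let $W^0$ be the Brownian motion of the profile in which $\alpha^i$ is replaced by $-\theta$. It has the predictable representation property. In a continuous filtration, a scalar BSDE with bounded terminal value and a continuous driver bounded by $C|z|^2$ has a bounded solution with BMO martingale part [17, Theorem 1 and Lemma 1]. We may therefore solve
$$dV=-\tfrac12(Z^i)^2dt+Z\cdot dW^0,\qquad V_1=b_{R_i}.$$
Put $\hat\alpha^i=Z^i-\theta$. Then (A.1) holds with the same $V$ and $\hat\alpha^i$ whatever strategy $\alpha^i$ agent $i$ uses. Hence $J_i=V_0-\frac12\mathbb E\int(\alpha^i-\hat\alpha^i)^2dt$, and the supremum $V_0$ is attained at $\hat\alpha^i$. Under the strategy $Z^i/2-\theta$, the process $V$ is a martingale, which gives its bounds. ∎

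Let $\ell(y)=y+e^{-y}-1$. This function is convex and satisfies $0\le\ell(y)\le\frac12y^2e^{y^-}$. Consequently,
$$\ell(\mu y)\le C_\lambda\,\mu^2\big(y^2+e^{-2\lambda y}\mathbf 1_{y<-2}\big)\qquad\text{for }0<\mu\le\lambda.\tag{A.2}$$

**Lemma A.2.** *Let $\gamma$ be bounded and progressive, let $M$ be a bounded stochastic integral against $(W^j)_{j\neq i}$, and set*
$$Y=b_{R_i}-\int_0^1(\theta+\gamma)\,dX^i+\frac12\int_0^1\gamma^2dt-M_1 .$$

*(a) If $\alpha^i=\hat\alpha^i$, then $\frac12\mathbb E\int_0^1(\alpha^i-\gamma)^2dt\le\mathbb E\,\ell(Y)$.*

*(b) If $\alpha^i=\gamma$, then $\frac12\mathbb E\int_0^1(\alpha^i-\hat\alpha^i)^2dt\le\mathbb E\,\ell(-Y)$.*

*Proof.* Define
$$Y_t=V^i_t-\int_0^t(\theta+\gamma)\,dX^i+\frac12\int_0^t\gamma^2ds-M_t+\frac{\theta^2}2(1-t).$$
Then $Y_1=Y$, the variable $\sup_t|Y_t|$ has all exponential moments, and
$$dY_t=\tfrac12\big[(\alpha^i-\gamma)^2-(\alpha^i-\hat\alpha^i)^2\big]dt+(\hat\alpha^i-\gamma)\,dW^i+d(O^i-M).\tag{A.3}$$
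In case (a), $e^{-Y_t}$ is a submartingale by Itô's formula. Therefore
$$\mathbb EY-\tfrac12\mathbb E\int_0^1(\alpha^i-\gamma)^2dt=Y_0\ge1-e^{-Y_0}\ge1-\mathbb Ee^{-Y}.$$
Case (b) is the same argument applied to $-Y_t$. ∎

### A.2. Gaussian estimates

For a vector $U$ with distinct coordinates, let $S(U)$ be the permutation of $(z_k)$ ordered like $U$. We write $S=S(X_1)$, so that $S_i=z_{R_i}$. We use the elementary facts
$$z_N\sim\sqrt{2\ln N},\qquad C^{-1}\le N\bar\Phi(z_N)\le1,\qquad \big|\#\{k:z_k\le x\}-N\Phi(x)\big|\le1,$$
and $\bar\Phi(x+y)\le e^{-xy-y^2/2}\,\bar\Phi(x)$ for $x,y\ge0$.

By [7, Theorem 1], the expected squared $2$-Wasserstein distance between the empirical law of $N$ independent standard normal variables and $\Phi$ is asymptotic to $L_N/N$. Jensen's inequality on each rank interval gives the first bound below. The second follows because sorting contracts Euclidean distances:
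$$\|S(W_1)-W_1\|^2\le(1+o(1))L_N,\qquad \|S-X_1\|\le\|S(W_1)-W_1\|+\|A_1\|.\tag{A.4}$$

We call a random variable *tame* if its $\mathbb L^p$ norm is at most $N^{o(1)}$ for every fixed $p<\infty$. We call it *negligible* if its $\mathbb L^p$ norm is $O(N^{-\eta})$ for some fixed $p>1$ and $\eta>0$. Both notions are understood uniformly in $i$, $t$ and $n\le n_*+1$. We write $U\simeq U'$ when $U-U'$ is negligible. The following rules are consequences of the Hölder and Markov inequalities.

- A maximum of $N$ tame variables is tame. A tame variable exceeds $N^\eta$ with probability $O(N^{-\infty})$, that is, smaller than any power of $N$.
- A sum of $N^{o(1)}$ products of a tame and a negligible variable has expectation $o(1)$.
- A variable with $\mathbb L^1$ norm $O(N^{-\eta})$ and polynomially bounded $\mathbb L^{3/2}$ norm is negligible. We comment on the polynomial bound only where it is not evident.

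Recall that $dH^i_n=\sqrt n\,H^i_{n-1}dW^i$ and $\mathbb E[H^i_n(t)H^i_{n'}(t)]=t^n\delta_{nn'}$. On the $n$-th Wiener chaos, hypercontractivity gives $\|\cdot\|_p\le(p-1)^{n/2}\|\cdot\|_2$ for $p\geq2$. With Doob's inequality, this shows that $\sup_t|H^i_n(t)|$ and, for $n\ge1$, $\sup_t|G_n(t)|$ are tame. By the Marcinkiewicz–Zygmund inequality,
$$\frac1N\sum_iH^i_n(t)H^i_{n'}(t)\simeq t^n\delta_{nn'}.\tag{A.5}$$

Let $\chi$ be smooth and equal to the identity on $[-\ln N,\ln N]$, with $|\chi|\le2\ln N$ and $|\chi'|,|\chi''|\le1$. Put $f_n(t,x)=h_n(t,\chi(x))$. Since $(C\ln N)^{n_*+1}=N^{o(1)}$, the functions $f_n$ and their first two space derivatives are bounded by some $\Lambda=N^{o(1)}$. Along the paths of the $W^i$ they agree with $h_n$ and its derivatives, outside an event of probability $O(N^{-\infty})$.

**Lemma A.3.** *Let $S'$ be a random permutation of $(z_k)$ with $\|S'-W_1\|\le N^{o(1)}$. There are deterministic numbers $\mathsf c_n$ such that, for $1\le n\le n_*$,*
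$$\frac1{\sqrt N}\sum_i(S'_i-W^i_1)H^i_n(1)\simeq\mathsf c_n-\frac{G_{n+1}(1)}{\sqrt{n+1}} .$$

*Proof.* The sum $\sum_if_{n+1}(1,S'_i)$ is deterministic. Expand each term to first order around $W^i_1$, and divide by $\sqrt{N(n+1)}$. The remainder is at most $N^{-1/2}\Lambda|S'-W_1|^2$, which is negligible. ∎

For the upper bounds, we introduce
$$K_i=-\frac1{\sqrt N}\sum_{n=1}^{n_*}\frac{G_{n+1}(1)}{\sqrt{n+1}}H^i_n(1),\qquad M^i_t=-\frac1N\sum_{n=1}^{n_*}\sum_{j\ne i}\int_0^tH^i_nH^j_n\,dW^j .$$
By the product rule, $N\big(K_i-\int_0^1\beta^idW^i-M^i_1\big)$ is tame. Let $\varepsilon=N^{-1/3}$. Let $\tau\le1$ be the first time at which one of $|\beta^i_t|$, $|\int_0^t\beta^idW^i|$ or $|M^i_t|$ reaches $\varepsilon$ for some $i$, with $\tau=1$ if this never happens. The suprema of these processes, multiplied by $\sqrt N$, are tame by the Burkholder–Davis–Gundy inequality. Hence $Q(\tau<1)=O(N^{-\infty})$. We set
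$$\tilde\beta_t=\beta_t\mathbf 1_{t\le\tau},\qquad \tilde K_i=\int_0^1\tilde\beta^idW^i+M^i_\tau .$$
Then $|\tilde K_i|\le2\varepsilon$ and $\|K-\tilde K\|+\|\beta-\tilde\beta\|=o(1)$.

**Lemma A.4.** *We have $\|\tilde\beta\|^2\sim L_N/2$ and $\int_0^1\|\tilde\beta_t\|dt=O(1)$. Uniformly over all profiles,*
$$\|S-X_1-\tilde K\|\le2\|A_1\|+o(\sqrt{L_N}).$$

*Proof.* By (A.5),
$$\|\beta_t\|^2=\sum_{n=1}^{n_*}\frac n{n+1}t^{2n}+o(1)\le\frac1{1-t^2}+o(1).$$
The first two claims follow, since $\ln n_*\sim L_N$.

Let $D=S(W_1)-W_1$. By (A.5) and Lemma A.3, both $\|K\|^2$ and $\mathbb E[D\cdot K]$ equal $\sum_{n=1}^{n_*}(n+1)^{-1}+o(1)\sim L_N$. Together with (A.4), this gives $\|D-K\|^2=o(L_N)$.

Let $k(x)$ be the random function obtained by replacing $H^i_n(1)$ with $f_n(1,x)$ in $K_i$. Outside an event of probability $O(N^{-\infty})$ that depends only on $W$, the function $k$ is $\frac12$-Lipschitz and $k(W^i_1)=K_i$ for all $i$. Redefine $k=0$ on that event. Applying $k$ coordinatewise, we have $\|D-k(W_1)\|=o(\sqrt{L_N})$ and $\|k(W_1)-\tilde K\|=o(1)$.

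Let $W'$ be the rearrangement of $W_1$ ordered like $X_1$. Then $|W'-X_1|\le|A_1|$ and $|W'-W_1|\le2|A_1|$. Also, $S-W'-k(W')$ is a permutation of $D-k(W_1)$. Hence
$$|S-X_1-k(W_1)|\le|D-k(W_1)|+2|A_1|.\qquad∎$$

The next lemma controls the exponential part of $\ell$. It rests on the observation that an agent whose position far exceeds his score forces many others to be displaced too.

**Lemma A.5.** *Let $\lambda>0$, and let $U$ be any random vector with distinct coordinates. Put $u_i=\min(U_i,W^i_1+1)-S_i(U)$ and $\mathcal I=\{i:U_i-S_i(U)>1\}$. Then, uniformly in $U$,*
$$\mathbb E\sum_ie^{\lambda u_i}\mathbf 1_{u_i>1}\le C_\lambda\,\mathbb E\,\#\mathcal I+o(1).$$

*Proof.* Let $q=\lceil2\lambda\rceil+1$. Since $u_i\le W^i_1+1+z_N$, the indices with $W^i_1>z_N+q$ contribute at most
$$C_\lambda Ne^{\lambda z_N}\bar\Phi(z_N+q-\lambda)\le C_\lambda e^{(2\lambda-q)z_N}=o(1).$$
Next, $N\bar\Phi(z_N-1)\ge e^{z_N}/C$. Chernoff's bound therefore shows that, with probability $1-O(N^{-\infty})$,
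$$\#\{i:W^i_1\ge x\}\le2N\bar\Phi(x)\quad\text{for all integers }0\le x\le z_N-1.\tag{A.6}$$
The exceptional event contributes $o(1)$ by Cauchy–Schwarz, so we assume (A.6). Indices with $1<u_i<2q+8$ belong to $\mathcal I$ and contribute at most $C_\lambda\#\mathcal I$.

To each remaining index with $u_i>1$, attach the integers $w=\lfloor u_i/2\rfloor\ge q+4$ and $v=\lfloor S_i(U)+u_i/2\rfloor$. Then
$$-z_N\le S_i(U)\le v+1-w,\qquad U_i\ge v+w,\qquad v+w-1\le W^i_1\le z_N+q .$$
In particular, $x=|v|+w-q-2$ lies in $[\,|v|+2,\ z_N-1]$. At most $2N\bar\Phi(x)$ indices carry a given pair $(v,w)$. This follows by counting scores if $v\le0$, and from (A.6) if $v>0$.

The number $\nu_v$ of scores in $[v,v+1)$ is at least $N\varphi(|v|+1)-2\ge\frac12N\bar\Phi(|v|+1)$. Hence at most $4e^{-(w-q-3)^2/2}\nu_v$ indices carry $(v,w)$. Multiplying by $e^{\lambda(2w+2)}$ and summing over $w$, we see that the indices carrying $v$ contribute at most $C_\lambda\nu_v$.

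Finally, if some index $i$ carries $v$, every $j$ with score in $[v,v+1)$ is ranked above $i$. Thus $U_j>v+w$, and $j\in\mathcal I$. The numbers $\nu_v$ that occur therefore add up to at most $\#\mathcal I$. ∎

### Proof of Theorem 2.3(i)

We may assume that $\mathcal L,\mathcal R\le\theta^2L_N$. Then $\|\alpha\|$, $\|\hat\alpha\|$ and $\|S-W_1\|$ are $O(\sqrt{L_N})$. Equation (A.3) with $\gamma=0$ and $M=0$ gives
$$b_{R_i}-\theta X^i_1=V^i_0+\frac{\theta^2}2+\Upsilon_i+\int_0^1\hat\alpha^idW^i+O^i_1,\tag{A.7}$$
where $\Upsilon_i=\frac12\int_0^1[(\alpha^i)^2-(\alpha^i-\hat\alpha^i)^2]dt$, so that $\sum_i\mathbb E|\Upsilon_i|\le\mathcal L+\mathcal R$. For square-integrable $\Gamma_i=\int_0^1\psi^idW^i$, it follows that
$$\mathbb E\sum_i(b_{R_i}-\theta X^i_1)\Gamma_i=\mathbb E\int_0^1\hat\alpha\cdot\psi\,dt+\mathbb E\sum_i\Upsilon_i\Gamma_i .\tag{A.8}$$
In particular, let $g$ be bounded with Gaussian mean zero and Gaussian $\mathbb L^2$ norm $\|g\|_2$. Taking $\Gamma_i=g(W^i_1)$ yields
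$$\Big|\mathbb E\sum_i(b_{R_i}-\theta W^i_1)\,g(W^i_1)\Big|\le C\sqrt{NL_N}\,\|g\|_2+CL_N\|g\|_\infty .\tag{A.9}$$

*Step 1: the range $\bar b=b_N-b_1$ is at most $N^{o(1)}$.* Shift the prizes so that $b_kz_k\ge0$ for all $k$. Fix $\eta\in(0,\frac12)$, and take $u=(1-\eta)z_N$ and $g=\mathbf 1_{(u,\infty)}-\mathbf 1_{(-\infty,-u)}$.

The number $\nu$ of indices with $|S_i-W^i_1|\ge\eta z_N$ has expectation $o(1)$. Every other index satisfies $b_{R_i}g(W^i_1)\ge0$. If $\nu=0$, the two extreme ranks together contribute $\bar b$. Hence $\sum_ib_{R_i}g(W^i_1)\ge\bar b(1-2\nu)$, and (A.9) gives
$$(1-o(1))\,\bar b\le2\theta N\varphi(u)+C\sqrt{NL_N\bar\Phi(u)}+CL_N\le N^{2\eta+o(1)}.$$
Since $\eta$ is arbitrary, the claim follows.

Itô's formula for $(V^i)^2$ now gives $\mathbb E(O^i_1)^2\le N^{o(1)}$. By (A.7), $\|\Upsilon_i\|_2\le N^{o(1)}$. Combined with the $\mathbb L^1$ bound above, this shows that
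$$N^{-1/2}\sum_i|\Upsilon_i|\ \text{ is negligible.}\tag{A.10}$$

*Step 2: the prizes are close to normal scores.* Let $\delta=N^{-1/10}$ and $x_*=\sqrt{(\ln N)/5}$. For $|x|\le x_*$, the interval $I_x=[x,x+\delta]$ has Gaussian mass at least $N^{-1/5}/C$. Apply (A.9) to the difference of the indicators of $I_x$ and $I_0$, each divided by its mass. We obtain, with $\mathsf c$ independent of $x$,
$$B(x):=\frac1N\sum_i\mathbb E\big[b_{R_i}\,\big|\,W^i_1\in I_x\big]=\mathsf c+\theta x+O(\delta).$$
By Markov's inequality,
$$\frac1N\sum_iQ\big(|S_i-W^i_1|>\delta\,\big|\,W^i_1\in I_x\big)\le CL_NN^{-3/5}.$$
Monotonicity of the prizes and Step 1 therefore give, for $|z_k|\le x_*-1$,
$$B(z_k-2\delta)-\delta\le b_k\le B(z_k+\delta)+\delta .$$
So $d_k=b_k-\theta z_k-\mathsf c$ is $O(\delta)$ for these $k$. There are $N^{9/10+o(1)}$ other indices, and for them $|d_k|\le N^{o(1)}$. Setting
$$\xi_i=b_{R_i}-\theta X^i_1-\mathsf c=d_{R_i}+\theta(S_i-W^i_1)-\theta A^i_1,$$
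we conclude that
$$|d|+\|\xi\|\le N^{9/20+o(1)}.\tag{A.11}$$

*Step 3: the Hermite coefficients of $\xi$.* Put $y_n=N^{-1/2}\sum_i\xi_iH^i_n(1)$. We claim that, with deterministic $\mathsf c'_n$,
$$y_n\simeq\mathsf c_n'-\theta\,\frac{G_{n+1}(1)}{\sqrt{n+1}}-\frac\theta{\sqrt N}\sum_i\int_0^1\alpha^i_tH^i_n(t)\,dt.\tag{A.12}$$
We treat the three terms of $\xi_i$ in turn. For the first, $N^{-1/2}\sum_id_{R_i}f_n(1,S_i)$ is deterministic. Replacing $S_i$ by $W^i_1$ changes it by at most $N^{-1/2}\Lambda|d|\,|S-W_1|$, which is negligible by (A.11). The second term is covered by Lemma A.3.

For the third, the increments $H^i_n(1)-H^i_n(t)$ are independent and centered given $\mathcal F_t$, and the largest of their conditional variances is tame. Hence
$$\mathbb E\Big|\sum_i\alpha^i_t\big(H^i_n(1)-H^i_n(t)\big)\Big|\le N^{o(1)}\|\alpha_t\|.$$
Integrating in $t$ and dividing by $\sqrt N$ proves (A.12).

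*Step 4: a Brownian bridge estimate.* We show that, for every $t$,
$$\frac1{\sqrt N}\sum_i\xi_iH^i_n(t)\simeq t^ny_n.\tag{A.13}$$
Let $\bar f(x)=\mathbb E^P[f_n(t,X^1_t)\mid X^1_1=x]$, which is $\Lambda$-Lipschitz. Mehler's formula gives $\mathbb E[H^i_n(t)\mid W^i_1]=t^nH^i_n(1)$, so $\|\bar f(W^i_1)-t^nH^i_n(1)\|_2=O(N^{-\infty})$. Thus the difference of the two sides of (A.13) equals $N^{-1/2}U$, where
$$U=\sum_i\xi_i\big[f_n(t,X^i_t)-\bar f(X^i_1)\big],$$
up to an error with $\mathbb L^1$ norm at most $N^{-1/2}\|\xi\|(2\Lambda\|\alpha\|+1)$.

Under $P$ and given $X_1$, the vector $\xi$ is fixed and the terms of $U$ are independent and centered. Let $U'=U/(\Lambda|\xi|)$. Hoeffding's lemma gives $\mathbb E^Pe^{\lambda U'}\le e^{\lambda^2/2}$ for all $\lambda$, and hence $\mathbb E^Pe^{U'^2/4}\le\sqrt2$. By the entropy inequality,
$$\mathbb E\,U'^2\le4\big(H(Q|P)+\ln\sqrt2\big)=O(L_N).$$
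Therefore $\mathbb E|U|\le C\Lambda\|\xi\|\sqrt{L_N}$, and (A.13) follows from (A.11).

*Step 5: conclusion.* Let $\underline t$ be $t$ rounded down to a grid of mesh $1/\lceil\ln N\rceil$. Define $\psi$ by (2.1), with $G_{n+1}(\underline t)$ in place of $G_{n+1}(t)$. By (A.5), $\|\psi\|^2=\Sigma+o(1)$, where
$$\Sigma=\sum_{n=1}^{n_*}\frac1{n+1}\int_0^1\underline t^{\,n+1}\,d(t^n)=\sum_{n=1}^{n_*}\frac n{(n+1)(2n+1)}+o(1)\sim\frac{L_N}2 .$$
The corresponding test variable is
$$\Gamma_i=-\frac1{\sqrt N}\sum_{n=1}^{n_*}\frac1{\sqrt{n+1}}\int_0^1G_{n+1}(\underline t)\,dH^i_n(t).$$
Each integral is a sum of $N^{o(1)}$ increments of $H^i_n$, with tame coefficients that do not depend on $i$. We may therefore apply (A.13) to each increment. Put
$$g_n=\frac1{\sqrt{n+1}}\int_0^1G_{n+1}(\underline t)\,d(t^n),\qquad \phi^i_t=\frac1{\sqrt N}\sum_{n=1}^{n_*}g_nH^i_n(t).$$
Since $\mathbb Eg_n=0$, the constants in (A.12) drop out, and
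$$\mathbb E\sum_i\xi_i\Gamma_i=-\sum_n\mathbb E[g_ny_n]+o(1)=\theta\,\Sigma+\theta\,\mathbb E\int_0^1\alpha\cdot\phi\,dt+o(1).$$
By (A.5) again, $\|\phi\|^2\le\sum_n(n+1)^{-2}+o(1)$. The integral term is therefore $O(\sqrt{L_N})$.

On the other hand, $\sqrt N\max_i|\Gamma_i|$ is tame, so the last term of (A.8) is $o(1)$ by (A.10). We obtain
$$\|\hat\alpha\|\,\|\psi\|\ge\theta\,\Sigma-O(\sqrt{L_N}),$$
that is, $\|\hat\alpha\|\ge(\theta-o(1))\sqrt{L_N/2}$. It remains to note that $\|\hat\alpha\|\le\sqrt{2\mathcal L}+\sqrt{2\mathcal R}$. ∎

### Proof of Theorem 2.3(ii)

We use the profile $\alpha=s\theta\tilde\beta$. Since $\tilde\beta$ is expressed through $W$, we first check that this defines a function of $X$. Write $\beta_t=\mathsf b(t,W_t)$, and clip each coordinate of the polynomial map $\mathsf b$ to $[-\varepsilon,\varepsilon]$. The equation
$$W^\circ_t=X_t-s\theta\int_0^t\mathsf b^{\rm clip}(u,W^\circ_u)\,du$$
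has a unique pathwise solution, which is an adapted semimartingale. Define $\tau$ and $\tilde\beta$ from $W^\circ$. The Brownian motion $W$ of the resulting bounded, symmetric profile agrees with $W^\circ$ up to $\tau$, as required.

Lemma A.4 gives the claims on $\mathcal L$ and $A_1$. Apply Lemma A.2(b) with $M=\theta M^i_{\cdot\wedge\tau}$. Its variable $Y$ is
$$Y_i=\theta\,\Xi_i+(1-s)\theta\int_0^1\tilde\beta^idW^i,\qquad \Xi_i=S_i-X^i_1-\tilde K_i-\frac1{2\theta}\int_0^1(\alpha^i)^2dt .$$
By Lemma A.4 and $|\alpha^i|\le\theta\varepsilon$, we have $\|\Xi\|^2=o(L_N)$ and $|\Xi_i-(S_i-X^i_1)|\le\frac12$.

Apply Lemma A.5 with $-W$ and $U=-X_1$. As $|A^i_1|\le1$, we have $u_i=S_i-X^i_1$ and $\#\mathcal I\le4|\Xi|^2$. With (A.2), this shows that $\sum_i\mathbb E\,\ell(-\mu\Xi_i)=o(L_N)$ for every fixed $\mu>0$. For $\eta\in(0,1)$, convexity gives
$$\ell(-Y_i)\le\eta\,\ell\Big(-\frac{\theta\,\Xi_i}\eta\Big)+(1-\eta)\,\ell\Big(-\frac{(1-s)\theta}{1-\eta}\int_0^1\tilde\beta^idW^i\Big).$$
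The last argument tends to zero uniformly, so
$$\mathcal R\le\frac{(1-s)^2\theta^2}{2(1-\eta)}\|\tilde\beta\|^2+o(L_N).$$
Letting $\eta\downarrow0$ proves the upper bound on $\mathcal R$. The matching lower bound follows from part (i). ∎

### Proof of Theorem 2.4

Let $\theta\le1$. In this proof all constants are universal. Let $\alpha$ be a Nash equilibrium, and set $\Delta=\|\alpha-\theta\tilde\beta\|<\infty$ and $\bar A_i=\int_0^1|\alpha^i|dt$. By Lemma A.4 and Minkowski's inequality,
$$\|\bar A\|\le\Delta+C,\qquad\|\alpha\|\le\Delta+C\sqrt{L_N}.\tag{A.14}$$
The first bound is the key point: $\tilde\beta$ is concentrated so near the deadline that it barely moves the agents.

Define
$$\tau_i=\tau\wedge\inf\Big\{t:\int_0^t(\alpha^i)^2ds\ge1\Big\},\qquad \iota^i_t=\mathbf 1_{A^i_t>1}.$$
Note that $\iota^i=0$ on $[0,\tau_i]$. We apply Lemma A.2(a) with
$$\gamma^i_t=\theta\big(\beta^i_t\mathbf 1_{t\le\tau_i}-\iota^i_t\big),\qquad M=\theta M^i_{\cdot\wedge\tau_i}.$$
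Since $\int_0^1(1-\iota^i)dA^i=\min(A^i_1,1)$, its variable $Y$ equals $\theta(\Xi_i+\Theta_i)$, where
$$\Theta_i=\int_0^1\iota^idW^i+\frac\theta2\int_0^1\iota^idt,\qquad \Xi_i=-u_i-\tilde K_i+\rho_i .$$
Here $u_i=\min(X^i_1,W^i_1+1)-S_i$ and
$$\rho_i=\int_{\tau_i}^\tau\beta^idW^i+M^i_\tau-M^i_{\tau_i}-\int_0^{\tau_i}\beta^i\alpha^idt+\frac\theta2\int_0^{\tau_i}(\beta^i)^2dt .$$

The definitions of $\tau$ and $\tau_i$ give
$$|\rho_i|\le5\varepsilon\min\Big\{1,\Big(\int_0^1(\alpha^i)^2dt\Big)^{1/2}\Big\}+\varepsilon^2.$$
Also, $-u_i=S_i-X^i_1+(A^i_1-1)^+$. Lemma A.4 and (A.14) thus yield $\|\Xi\|\le4\Delta+o(\sqrt{L_N})$. Moreover, $|\Xi_i+u_i|\le1$, and in Lemma A.5 with $U=X_1$ we have $\#\mathcal I\le4|S-X_1-\tilde K|^2$. Using (A.2) with $\lambda=2$ and Lemma A.5 with $\lambda=4$, we get
$$\sum_i\mathbb E\,\ell(2\theta\,\Xi_i)\le C\theta^2\Delta^2+o(L_N).$$

The variable $\Theta_i$ vanishes unless $A^i$ exceeds $1$. Conditionally on the past at the first time this happens, $e^{3|\Theta_i|}$ has bounded expectation. Hence
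$$\sum_i\mathbb E\,\ell(2\theta\,\Theta_i)\le C\theta^2\sum_iQ(\bar A_i>1)\le C\theta^2\|\bar A\|^2 .$$

By convexity of $\ell$ and Lemma A.2(a), $\|\alpha-\gamma\|\le C\theta\Delta+o(\sqrt{L_N})$. In addition, $\|\gamma-\theta\tilde\beta\|\le\theta\|\bar A\|+\theta\varepsilon\|\alpha\|$. Altogether,
$$\Delta\le C_0\,\theta\,\Delta+o(\sqrt{L_N}),$$
with a universal $C_0\ge1$ and a remainder that does not depend on the equilibrium. For $\theta\le\theta_0:=1/(2C_0)$, we obtain $\Delta=o(\sqrt{L_N})$. The three assertions follow from (A.14) and Lemma A.4. ∎

### Proof of Proposition 2.2

Here $N$ and $b$ are fixed, and constants may depend on them. Let $P^0$ be the measure under which $\hat X^i_t=X^i_t+\theta t$ defines a Brownian motion. Consider the system
$$dV^i=\lambda\Big[\tfrac12(Z^{ii})^2-\sum_jZ^{ij}Z^{jj}\Big]dt+\sum_jZ^{ij}d\hat X^j,\qquad V^i_1=b_{R_i}.\tag{A.15}$$
Suppose that for $\lambda=1$ it has a solution with $V$ bounded and $Z$ in BMO. The verification in Lemma A.1 then shows that $\alpha^i=Z^{ii}-\theta$ is a Nash equilibrium.

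*Approximation.* With $\lambda=(1+|Z|/n)^{-1}$, the driver is Lipschitz. The solution is unique, hence symmetric, and it has the form $V_t=v_n(t,\hat X_t)$, where $v_n(t,x)$ is the value of the system started at $(t,x)$; see [12]. The terminal function is bounded and almost everywhere continuous, so $\mathbb L^2$ stability makes $v_n$ continuous for $t<1$.

Start from any $(t,x)$, and let $Q_n$ give $\hat X^j$ the bounded drift $\lambda Z^{jj}$. Under $Q_n$, the drift of $V^i$ is $\frac\lambda2(Z^{ii})^2$. A further bounded change of drift makes $V^i$ a martingale, so $b_1\le V^i\le b_N$. Both $V^i$ and $e^{-V^i}$ are $Q_n$-submartingales.

Itô's formula for $e^{V^i}$ bounds the BMO norm of $Z$ under $Q_n$, and hence under $P^0$, uniformly in $n,t,x$. By the reverse Hölder inequality, there is $\eta>0$ such that every event $E$ satisfies
$$P^0(E)\le C\,Q_n(E)^\eta,\qquad Q_n(E)\le C\,P^0(E)^\eta.\tag{A.16}$$

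*Equicontinuity.* Let $D_r=[t_0,t_0+r^2]\times\bar B(x_0,r)$ with $t_0+r^2<1$, and let $\bar v$ be the midpoint of the range of $v^i_n$ on $D_r$. One of the sets $\{v^i_n\le\bar v\}$ and $\{v^i_n\ge\bar v\}$ fills at least half of $\{t_0+r^2\}\times B(x_0,r/2)$.

From any point of $D_{r/2}$, the process leaves $D_r$ through that set with $P^0$-probability bounded below. By (A.16), the same holds under $Q_n$. Apply optional stopping to $V^i$ in the first case and to $e^{-V^i}$ in the second. This gives
$$\operatorname{osc}_{D_{r/2}}v^i_n\le(1-1/C)\operatorname{osc}_{D_r}v^i_n.$$
A subsequence of $(v_n)$ therefore converges locally uniformly on $[0,1)\times\mathbb R^N$.

*Passage to the limit.* For $t<1$, Itô's formula gives
$$\mathbb E^{P^0}\!\int_0^t|Z_n-Z_{n'}|^2ds\le C\,\mathbb E^{P^0}\Big[\sup_{s\le t}|V_n(s)-V_{n'}(s)|\Big(1+\int_0^1\big(|Z_n|^2+|Z_{n'}|^2\big)ds\Big)\Big].$$
The right side tends to zero along the subsequence, by Cauchy–Schwarz and the BMO bound. The limit $Z$ is in BMO by Fatou's lemma. It is symmetric, and (A.15) holds on $[0,1)$ with $\lambda=1$.

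Finally, the two submartingale properties give
$$-\ln\mathbb E^{Q_n}e^{-b_{R_i}}\le v^i_n(t,x)\le\mathbb E^{Q_n}b_{R_i}.$$
Let $t\to1$ and let $x$ approach a point with distinct coordinates. By (A.16), the probability that the ranking still changes tends to zero, uniformly in $n$. This proves the terminal condition. ∎

### Proof of Theorem 4.1

*Step 1: the equilibrium.* Suppose that the other terminal positions are independent with continuous distribution function $F$. An agent who ends at $x$ expects the prize $\theta\mathcal B(F(x))$, where
$$\mathcal B(r)=\mathbb E\,\Phi^{-1}(U_r),\qquad U_r=\frac{\mathrm{Bin}(N-1,r)+\mathrm{Unif}(0,1)}N,$$
with independent summands. This is a mean-field ranking game with a bounded bonus, and we use its solution from [5, Proposition 2.1 and Theorem 3.2].

The best response tilts Wiener measure by $e^{\xi(X^i_1)}$, where $\xi(x)=\theta(\mathcal B(F(x))-x)$. Its drift is a strategy by the one-dimensional case of the argument in Lemma A.1. The fixed point $\mu$ has quantiles $q(z)=F^{-1}(\Phi(z))$ given by
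$$\Phi(q(z)+\theta)=\frac{\int_0^{\Phi(z)}e^{-\theta\mathcal B(r)}dr}{\int_0^1e^{-\theta\mathcal B(r)}dr}.\tag{A.17}$$
Its loss satisfies
$$\mathcal L=N\Big(\int\xi\,d\mu+\ln\int e^{-\xi}d\mu\Big)\le N\int\ell(\xi)\,d\mu.\tag{A.18}$$

*Step 2: the error in the bonus.* Put $g(z)=\mathcal B(\Phi(z))-z$, $\nu(z)=N\bar\Phi(|z|)$ and $\delta=(\ln N)^{-1/2}$. Define $\omega(\nu)=\nu^{-2/3}$ for $\nu\ge1$, and $\omega(\nu)=1+\frac23\ln(1/\nu)$ for $\nu\le1$. We claim that
$$|g(z)|\le C\delta\,\omega(\nu(z)).\tag{A.19}$$
The function $\Psi=\ln(\Phi/\bar\Phi)$ satisfies $\Psi'(z)\ge(1+|z|)/C$, so
$$|y-z|\le C\,\frac{|\Psi(y)-\Psi(z)|}{1+|z|}.\tag{A.20}$$

By symmetry, take $z\le0$, and write $r=\Phi(z)$ and $\nu=Nr$. The variable $NU_r$ dominates a uniform variable and has mean at most $\nu+1$, and $\ln(1-U_r)$ is bounded in $\mathbb L^2$. Hence (A.20) gives
$$\|\Phi^{-1}(U_r)-z\|_2\le C\,\frac{1+|\ln\nu|}{1+|z|}.$$
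This proves (A.19) for $\nu\le1$.

For $\nu\ge1$, we have
$$|\mathbb EU_r-r|\le\frac1N,\qquad \mathbb E(U_r-r)^2\le\frac{2r}N,\qquad \mathbb P\big(|U_r-r|>r/2\big)\le Ce^{-\nu/C}.$$
On $[r/2,3r/2]$, the $j$-th derivative of $\Phi^{-1}$ is bounded by $Cr^{-j}/(1+|z|)$ for $j=1,2$. Taylor's formula on this interval and Cauchy–Schwarz outside it give $|g(z)|\le C/((1+|z|)\nu)$. Considering $\nu\le\sqrt N$ and $\nu>\sqrt N$ separately, we see that $(1+|z|)\nu^{1/3}\ge1/(C\delta)$. This proves (A.19).

*Step 3: the error in the quantile.* Let $\zeta$ be normal with mean $-\theta$ and variance one. Substituting $r=\Phi(y)$ in (A.17) yields
$$\Psi(q(z)+\theta)-\Psi(z+\theta)=\ln\mathbb E\big[e^{-\theta g(\zeta)}\,\big|\,\zeta\le z\big]-\ln\mathbb E\big[e^{-\theta g(\zeta)}\,\big|\,\zeta>z\big].$$
Let $\mathbb E'$ denote either conditional expectation, and let $\varsigma=\min(1,\nu(\zeta)/\nu(z))$. Then $\mathbb E'\varsigma^{-3/4}\le C$. Indeed, if the conditioning half-line contains $0$, its probability is bounded below and $\mathbb E\,\bar\Phi(|\zeta|)^{-3/4}<\infty$. Otherwise $\mathbb E'\varsigma^{-3/4}$ is continuous in $z$ and tends to $4$ at infinity by l'Hôpital's rule.

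Write $\omega=\omega(\nu(z))$. The definition of the function $\omega$ gives
$$\omega(\nu(\zeta))\le\min\big\{\varsigma^{-2/3}\omega,\ \omega+\ln(1/\varsigma)\big\}.$$
If $\nu(z)\ge1$, then (A.19) implies $e^{\theta|g(\zeta)|}-1\le C\delta\omega\,\varsigma^{-2/3-C\delta}$. If $\nu(z)\le1$, it implies $e^{\theta|g(\zeta)|}\le e^{C\delta\omega}\varsigma^{-C\delta}$, and $\omega\ge1$. In both cases, Jensen's inequality gives
$$\big|\ln\mathbb E'e^{-\theta g(\zeta)}\big|\le\ln\mathbb E'e^{\theta|g(\zeta)|}\le C\delta\omega .$$
By (A.20), $|q(z)-z|\le C\delta\omega$. Consequently,
$$|\xi(q(z))|=\theta\,|g(z)+z-q(z)|\le C\delta\,\omega(\nu(z)).$$

*Step 4: conclusion.* When $z$ is standard normal, $q(z)$ has law $\mu$ and $\nu(z)$ is uniform on $(0,N/2)$. Hence (A.18) gives
$$\mathcal L\le C\delta^2\int_0^\infty\omega(\nu)^2e^{C\delta\omega(\nu)}\,d\nu=O(1/\ln N).$$
The bound on the profit follows from Proposition 2.5, since $\|A_1\|^2\le2\mathcal L$. ∎
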